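# Exact Asymptotics of Functional Principal Component Analysis for Randomly Posed Images with Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal component analysis is routinely applied to images, but its theory usually takes the decay of the eigenvalues as an assumption. We derive its first-order behavior from the edges of the images. We consider bounded random images of finite expected total variation on a $d$-dimensional cube, $d\ge2$, whose affine pose has a density given the scene. The $k$th population eigenvalue is $\{C+o(1)\}k^{-1-1/d}$, where $C$ is an explicit functional of the density of edge positions and orientations. Our main result concerns $n$ images that are observed at sufficient resolution and have edges, none of them flat. The empirical distribution of all $n$ rescaled sample eigenvalues then has a deterministic limit, which is not determined by the covariance function. When the number of components is proportional to $n$, the squared error in reconstructing a new image, multiplied by $n^{1/d}$, converges in probability to a function of that image's edges. One fixed-point equation gives both limits. The reconstruction limit can fail when edges are flat.

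**Keywords:** Bounded variation; Functional data analysis; Random matrices; Scree plot; Weyl law

## 1. Introduction

Functional principal component analysis (FPCA) represents a random function by its scores on a few functional principal components (FPCs). Shi et al. (2022) developed a spline-based FPCA for images and applied it to handwritten digits and affinely registered brain scans. They inspected scree plots, used the fitted FPCs to restore images, and remarked that splines are smooth whereas images are not. Their study raises three questions. What should the scree plot of a collection of images look like? How many components do images need? How well do components learned from $n$ images represent the next one?

The statistical theory of FPCA starts further downstream. It commonly postulates a rate of eigenvalue decay and moment conditions on the scores (Hall and Horowitz 2007; Zhou, Wei, and Yao 2022). Reiss and Wahl (2020) bounded the reconstruction error for sub-Gaussian data, and Yan and Yao (2026) studied minimax optimality from sparse to dense designs. Approximate power laws are observed in image data (e.g., Maillard and Goldt 2026).

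For the population spectrum, several ingredients are classical. Widom (1963) and Birman and Solomyak (1970) obtained eigenvalue asymptotics for kernels with a prescribed Fourier decay or diagonal singularity. Sharp interfaces produce Fourier energy of order $|\xi|^{-d-1}$ (Porod 1951). Galerne (2011) related covariograms to perimeters, and Poliakovsky (2017) showed that squared increments of a bounded function of bounded variation detect only its jumps. Cohen and D'Ales (1997) studied principal components of random curves with jumps.

The sample spectrum is harder, because most sample eigenvalues do not estimate their population counterparts. The theory of Marchenko and Pastur (1967) has been extended to dependent coordinates (Bai and Zhou 2008), heterogeneous samples (Benaych-Georges and Couillet 2016; Louart 2021), and infinite-dimensional features (Cheng and Montanari 2024; Misiakiewicz and Saeed 2024). These results rest on concentration of quadratic forms in the observations. Such an assumption is problematic for images: at a fine scale, an image has its energy only along its own edges. Predictions based on the covariance alone are also known to fail in some low-dimensional kernel problems (Tomasini, Sclocchi, and Wyart 2022).

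We answer the three questions for bounded images of bounded variation whose affine pose has a density given the scene. Shapes, textures and their dependence are otherwise unrestricted. Theorem 1 gives the population eigenvalues. Its form is that of the classical phase-space formula, but it assumes no smoothness of the edges or of the covariance. Theorem 2, the main result, adds the conditions that edges are present and nowhere flat, and that the images are sufficiently resolved. It gives the limit of the whole sample scree plot, and the exact reconstruction error of an individual new image for any fixed positive fraction of the components, including all of them. To our knowledge, such limits have not been obtained before for a nonparametric class of discontinuous images.

Two geometric facts drive the proof. First, the affine group acts transitively on pairs consisting of a position and a nonzero frequency, so averaging over the pose regularizes the covariance however rough the scene is. Second, $d+1$ affinely independent points determine an affine map. Two curved edges therefore overlap substantially at resolution $n^{-1/d}$ with probability $o(1/n)$. This replaces the usual concentration assumption in an otherwise familiar leave-one-out argument.

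Section 2 describes the model and the estimator. Section 3 states the theorems, Section 4 gives their consequences, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Methodology

### 2.1. Random Images

Let $\mathcal T=(0,1)^d$ with $d\ge2$. A *scene* is a random function $U$ on $\mathbb R^d$, and a *pose* is a random affine map $gx=Ax+b$. The image $X$ is the restriction of $Y=U\circ g$ to $\mathcal T$.

We write $BV$ for the integrable functions of bounded variation, $|Du|$ for the total variation measure, and $\|u\|_{BV}=\|u\|_1+|Du|(\mathbb R^d)$. Such a function has a jump set $J_u$, with unit normal $\nu_u$ and one-sided values $u^\pm$ (Ambrosio, Fusco, and Pallara 2000). We call $J_u$ its *edges*. Our assumptions are as follows.

**(A1)** $|U|$ is bounded by a constant, $U\in BV(\mathbb R^d)$ almost surely, and $E|DX|(\mathcal T)<\infty$.

**(A2)** Given $U$, the pair $(A,b)$ has a Lebesgue density $p(\cdot\mid U)$ on $\mathbb R^{d\times d}\times\mathbb R^d$.

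**(A3)** Almost surely, $\mathcal H^{d-1}(J_X)>0$, and $\mathcal H^{d-1}(J_X\cap H)=0$ for every hyperplane $H$.

Here $\mathcal H^{d-1}$ is Hausdorff measure. Assumption (A2) models unregistered images as well as imperfect affine registration. The density need not be smooth and may be arbitrarily concentrated near the identity. Assumption (A3) says that edges are present and have no flat pieces.

### 2.2. The Edge Measure

Let $\mathbb S$ be the unit sphere with its surface measure. The *edge measure* of $u$ records position, orientation and squared contrast:
$$
\int h\,d\mu_u=\frac12\int_{J_u}(u^+-u^-)^2\{h(x,\nu_u)+h(x,-\nu_u)\}\,d\mathcal H^{d-1}.
$$
Theorem 1 shows that $E\mu_X$ has a density $\rho$ on $\mathcal T\times\mathbb S$. For a random variable $f\ge0$, let $\rho_f$ denote the density of $E(f\mu_X)$. Define
$$
\theta=\frac d{d+1},\qquad \mathcal A=\int_{\mathcal T\times\mathbb S}\rho^\theta,\qquad c_d=(2\pi^2)^{-\theta}\,\frac{\pi(1-\theta)}{\sin\pi\theta}.
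$$
By (A1), $\mathcal A$ is finite. It is positive exactly when edges occur with positive probability.

### 2.3. Estimating the Components and Reconstructing a New Image

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\psi_1,\psi_2,\ldots$ be the eigenvalues and orthonormal eigenfunctions of the covariance operator of $X$. Let $X_1,\ldots,X_n$ be training images and $X_0$ a new image. We observe versions $\widetilde X_i$ satisfying the following condition, where $\|\cdot\|$ is the $L^2$ norm.

**(A4)** For each $n$, the triples $(U_i,g_i,\widetilde X_i)$, $0\le i\le n$, are independent and identically distributed, and $n^{1/d}E\|\widetilde X_i-X_i\|^2\to0$.

This includes $\widetilde X_i=X_i$. It also includes pixel averages on a grid with $P$ pixels per axis, corrupted by independent centered noise of variance $\varsigma^2$ and projected in $L^2$ onto tensor product splines of fixed degree with $L$ equally spaced knots per axis. The standard Jackson estimate for splines (Schumaker 2007) gives
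$$E\|\widetilde X_i-X_i\|^2\le C\{L^{-1}+P^{-1}+\varsigma^2(L/P)^d\},$$
so it suffices that this bound be $o(n^{-1/d})$.

Let $\bar X$ be the mean of $\widetilde X_1,\ldots,\widetilde X_n$. Let $(\widehat\lambda_k,\widehat\psi_k)$ be the ordered eigenpairs of their sample covariance operator, with divisor $n$. The reconstruction from $M$ components is
$$
\widehat X_M=\bar X+\sum_{k\le M,\ \widehat\lambda_k>0}\langle\widetilde X_0-\bar X,\widehat\psi_k\rangle\widehat\psi_k .
$$

## 3. Theoretical Properties

**Theorem 1.** Under (A1) and (A2), $E\mu_X$ is absolutely continuous, and
$$
\lim_{k\to\infty}k^{1+1/d}\lambda_k=\frac1{2\pi^2}\Big(\frac{\mathcal A}{d}\Big)^{1+1/d}.\tag{1}
$$
If $\mathcal A>0$, then for every continuous function $\varphi$ on $[0,1]^d$,
$$
\frac1M\sum_{k\le M}\int\varphi\psi_k^2\ \longrightarrow\ \frac1{\mathcal A}\int_{\mathcal T\times\mathbb S}\varphi(x)\rho(x,\nu)^\theta\,dx\,d\nu .
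$$

**Theorem 2.** Assume (A1)–(A4).

(i) For each $z>0$ there is an almost surely unique measurable function $e_z(X)\in[0,\infty)$ such that
$$
e_z(X)=c_d\int\rho_{s_z}^{-1/(d+1)}\,d\mu_X,\qquad s_z(X)=\frac1{z+e_z(X)}.\tag{2}
$$
There are an atomless probability measure $F$ and, for almost every $X$, a locally finite measure $\eta_X$, both on $[0,\infty)$, determined by
$$
\int\frac{F(d\lambda)}{z+\lambda}=Es_z(X),\qquad\int\frac z{z+\lambda}\,\eta_X(d\lambda)=e_z(X).\tag{3}
$$

(ii) As $n\to\infty$,
$$
\sup_{\ell\ge0}\Big|\frac1n\#\{k\le n:\ n^{1+1/d}\widehat\lambda_k\le\ell\}-F[0,\ell]\Big|\to0\quad\text{in probability}.
$$

(iii) Suppose that $M/n\to\tau\in(0,1]$, and let $\ell\ge0$ satisfy $F(\ell,\infty)=\tau$. Then
$$
n^{1/d}\|X_0-\widehat X_M\|^2\to\eta_{X_0}[0,\ell]\quad\text{in probability}.
$$

Equation (2) has a direct reading. Each piece of edge in the new image costs its squared contrast times the power $-1/(d+1)$ of a weighted density of training edges at the same position and orientation. A training image receives less weight when it is itself hard to reconstruct.

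The case $\tau=1$ gives the best that any number of sample components can achieve.

**Corollary 1.** Assume (A1)–(A4), and let $e_0=\lim_{z\downarrow0}e_z$. Then $e_0$ is almost surely positive and finite, it satisfies (2) with $z=0$, and
$$n^{1/d}\|X_0-\widehat X_n\|^2\to e_0(X_0)\quad\text{in probability}.$$
Moreover, for every possibly data-dependent choice of $M$,
$$
\liminf_{n\to\infty}\frac{E\|X_0-\widehat X_M\|^2}{\sum_{k>n}\lambda_k}\ \ge\ d^{1/d}\Big\{\frac{\pi/(d+1)}{\sin(\pi/(d+1))}\Big\}^{1+1/d}.\tag{4}
$$

## 4. Applications

### 4.1. The Number of Components and of Images

Suppose that $\mathcal A>0$. By (1), the number of population FPCs needed to leave variance $\epsilon$ unexplained is asymptotic to
$$\frac{\mathcal A^{d+1}}{d\,(2\pi^2\epsilon)^{d}}\qquad(\epsilon\to0).$$
Halving the residual variance thus takes four times as many components for images and eight times as many for volumes. Under (A2), more accurate registration can reduce $\mathcal A$ but cannot change the exponent.

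For $d=2$, let $\mathcal L=E\mu_X(\mathcal T\times\mathbb S)$ be the expected edge length weighted by squared contrast. Hölder's inequality gives $\lim k^{3/2}\lambda_k\le\mathcal L/(4\pi^{3/2})$, with equality exactly when $\rho$ is constant.

The right side of (4) is about $1.88$ for $d=2$ and $1.66$ for $d=3$. Under (A1)–(A4), the expected error of FPCA trained on $n$ images asymptotically exceeds that of the first $n$ population components by at least this factor.

### 4.2. The Covariance Does Not Determine the Scree Plot

If $e_z$ is nonrandom, (2) reduces to $e_z=c_d\mathcal A(z+e_z)^{1/(d+1)}$. This is the usual Marchenko–Pastur equation for the spectrum (1). In general no such reduction is possible.

To see this, multiply the scene by an independent random sign and an independent contrast $a>0$. The covariance depends on $a$ only through $Ea^2$. Let $a=1$ with probability $1/4$ and $a=\delta$ otherwise. By Weyl's inequality, at least three quarters of the mass of $F$ moves to zero as $\delta\to0$. With the constant contrast $(1/4+3\delta^2/4)^{1/2}$, the covariance is the same, but $F$ tends to an atomless law. The two limiting scree plots therefore differ for small $\delta$.

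### 4.3. Flat Edges

The exclusion of flat edges in (A3) cannot be dropped. Let $U$ be the indicator of $\{y:|y|<R,\ y_1>0\}$ with $R$ large. Let $g$ be uniform on a small neighborhood of the translation by $-(1/2,\ldots,1/2)$, and take $\widetilde X_i=X_i$. Then (A1), (A2) and (A4) hold, and
$$X(x)=1\{x_1>\vartheta_1+\vartheta_2x_2+\cdots+\vartheta_dx_d\},$$
where $\vartheta\in\mathbb R^d$ has a density. Also $\|X-X'\|^2\le\|\vartheta-\vartheta'\|_1$.

Fix $\epsilon>0$. By Lebesgue's differentiation theorem, for almost every $X_0$ the conditional probability that some training image satisfies $\|X_i-X_0\|^2\le\epsilon n^{-1/d}$ has a positive lower limit. On this event, $n^{1/d}\|X_0-\widehat X_n\|^2\le\epsilon$. Since $\epsilon$ is arbitrary, the rescaled error cannot converge in probability to an almost surely positive function of $X_0$.

## 5. Conclusions and Discussion

For randomly posed images with curved edges, the first-order behavior of FPCA is determined by the edge measure. Its mean gives the population spectrum. Its law gives the sample spectrum, and its value at a new image then gives the error for that image. Shading and texture without jumps do not enter these limits.

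The results have limitations. They give no rates of convergence, and they need a resolution finer than $n^{-1/d}$, so they do not cover sparse designs or restoration from a cropped image. The reconstruction error converges in probability; for its expectation we prove only a lower bound. The sample limit for flat edges, and for poses confined to a proper subgroup of the affine group, remains to be found.

## Appendix: Proofs

### A.1. Preliminaries

Put $N=n^{1/d}$, $\omega=(U,g)$, $\widehat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$ and $(u\otimes v)h=\langle h,v\rangle u$. Functions on $\mathcal T$ are extended by zero. Constants $C$ do not depend on $n$. Let $\mathcal D=C_c^\infty(\mathbb R^d\times(\mathbb R^d\setminus\{0\}))$, and define
$$
\operatorname{Op}(a)u(x)=\int a(x,\xi/N)\,\widehat u(\xi)e^{2\pi ix\cdot\xi}\,d\xi .
$$
Plancherel's theorem gives the Hilbert–Schmidt norm $\|\operatorname{Op}(a)\|_{HS}^2=n\|a\|_2^2$.

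We use the following facts from semiclassical calculus (Zworski 2012, Chapters 4 and 13). If $a,a'$ are smooth and bounded together with all their derivatives, then $\limsup_n\|\operatorname{Op}(a)\|\le\sup|a|$ and, in operator norm,
$$
\begin{aligned}
\operatorname{Op}(a)\operatorname{Op}(a')&=\operatorname{Op}(aa')+(2\pi iN)^{-1}\operatorname{Op}(\nabla_\xi a\cdot\nabla_xa')+O(N^{-2}),\\
\operatorname{Op}(a)^*&=\operatorname{Op}(\bar a)+(2\pi iN)^{-1}\operatorname{Op}(\nabla_\xi\cdot\nabla_x\bar a)+O(N^{-2}).
\end{aligned}\tag{5}
$$

Define a measure $\mathfrak m_u$ on positions and frequencies by
$$
\int a\,d\mathfrak m_u=\frac1{2\pi^2}\int\!\!\int_0^\infty a(x,r\nu)\,r^{-2}\,dr\,d\mu_u(x,\nu).
$$
When $\rho_f$ exists, $E(f\mathfrak m_X)$ has density $\sigma_f(x,r\nu)=\rho_f(x,\nu)/(2\pi^2r^{d+1})$. Integration over $r$ gives
$$
\int\frac{d\mathfrak m_X}{1+\sigma_f}=c_d\int\rho_f^{\theta-1}d\mu_X,\qquad\int\frac{\varphi(x)\sigma_f}{1+\sigma_f}\,dx\,d\xi=c_d\int\varphi\rho_f^\theta.\tag{6}
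$$

For a bounded operator $T$ between Hilbert spaces, let
$$
R_T=\begin{pmatrix}I&T^*\\-T&I\end{pmatrix}^{-1}=\begin{pmatrix}(I+T^*T)^{-1}&-T^*(I+TT^*)^{-1}\\T(I+T^*T)^{-1}&(I+TT^*)^{-1}\end{pmatrix}.
$$
This is the inverse of the identity plus a skew-adjoint operator, so $\|R_T\|\le1$. If $T-T'=T_1+T_2$, the resolvent identity, applied to each summand in turn, gives
$$
\|R_T-R_{T'}\|_{HS}^2\le16\operatorname{rank}T_1+4\|T_2\|_{HS}^2.\tag{7}
$$

### A.2. The High-Frequency Energy of One Image

The first lemma is a directional form of Poliakovsky's (2017) formula, expressed as a defect measure in the spirit of Gérard (1991).

**Lemma 1.** Let $u\in BV(\mathbb R^d)$ be real and bounded by a fixed constant. Then $\int_{|\xi|>R}|\widehat u|^2\le C\|u\|_{BV}/R$. For $a\in\mathcal D$,
$$
N\langle\operatorname{Op}(a)u,u\rangle\to\int a\,d\mathfrak m_u,\qquad N|\langle\operatorname{Op}(a)u,u\rangle|\le C_a\|u\|_{BV}.
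$$
The constant $C_a$ is uniform over symbols with a common compact support and common derivative bounds.

*Proof.* We have
$$\|u(\cdot-h)-u\|^2\le2\|u\|_\infty|h|\,|Du|(\mathbb R^d).\tag{8}$$
Averaging over $|h|\le1/R$ and applying Plancherel's theorem gives the first assertion.

Next, for continuous compactly supported $\varphi$,
$$
N\int\varphi(x)\{u(x-h/N)-u(x)\}^2dx\to\int\varphi(x)|h\cdot\nu|\,d\mu_u.\tag{9}
$$
To prove this, take $|h|=1$ by homogeneity, and let $v$ be the restriction of $u$ to a line parallel to $h$. The contribution of this line is
$$
\iint\Big[N\int\varphi(t)1\{t-1/N<t_1,t_2\le t\}\,dt\Big]Dv(dt_1)\,Dv(dt_2).
$$
The bracket is bounded and tends to $\varphi(t_1)1\{t_1=t_2\}$. The contribution therefore tends to $\sum_t\varphi(t)\{v(t+)-v(t-)\}^2$. By the one-dimensional form of (8), it is bounded by $C|Dv|(\mathbb R)$, which is integrable over the lines. The slicing theorem identifies the jumps of almost every $v$ with those of $u$ (Ambrosio, Fusco, and Pallara 2000, Theorems 3.103 and 3.108). The area formula then gives (9).

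Put $k(x,h)=\int a(x,\xi)e^{2\pi ih\cdot\xi}d\xi$. Then
$$
\begin{aligned}
\langle\operatorname{Op}(a)u,u\rangle={}&-\frac12\iint k(x,h)\{u(x-h/N)-u(x)\}^2\,dx\,dh\\
&+\frac12\int u(x)^2\int\{k(x,h)+k(x+h/N,h)\}\,dh\,dx .
\end{aligned}
$$
Since $a$ vanishes near $\xi=0$, both $\int k\,dh$ and $\int h\cdot\nabla_xk\,dh$ vanish. The second term is thus $O(N^{-2})\|u\|^2$, and (8) gives the bound. By (9), the limit is $-\frac12\iint k(x,h)|h\cdot\nu|\,dh\,d\mu_u$. This equals $\int a\,d\mathfrak m_u$, by the symmetry of $\mu_u$ and the identity $|s|=\pi^{-2}\int_0^\infty(1-\cos2\pi rs)r^{-2}dr$. ∎

### A.3. Averaging over the Pose

A *truncation* consists of the following objects, none of which depends on $n$:

- a constant $B$ and an event $\mathcal E$, determined by $\omega$, on which $\|U\|_{BV}$, $\|A\|$, $\|A^{-1}\|$, $|b|$ and $p(g\mid U)$ are at most $B$;
- a function $\phi\in C_c^\infty(\mathcal T)$ and a radial function $\beta\in C_c^\infty(\mathbb R^d\setminus\{0\})$, both with values in $[0,1]$.

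Put $\chi(x,\xi)=\phi(x)\beta(\xi)$. We also write $\phi$ and $\beta$ for the operators $\operatorname{Op}(\phi)$ and $\operatorname{Op}(\beta)$, so that $\operatorname{Op}(\chi)=\phi\beta$. For a function $f$ of $\omega$ with values in $[0,1]$, define
$$
Z=1_{\mathcal E}\sqrt N\,\phi\beta Y,\qquad K_f=nE(fZ\otimes Z).
$$

**Lemma 2.** Assume (A1) and (A2), and fix a truncation.

(i) $\|Z\|^2\le C$ and $\|K_1\|\le C$.

(ii) If $a$ is smooth and bounded together with all its derivatives, then $\langle\operatorname{Op}(a)Z,Z\rangle\to1_{\mathcal E}\int a\chi^2d\mathfrak m_X$ almost surely.

(iii) For each fixed $f$, the measure $E(f1_{\mathcal E}\chi^2\mathfrak m_X)$ has a density $\widetilde\sigma_f$. For $\varphi\in C_c^\infty(\mathbb R^d)$,
$$
\langle\varphi(I+K_f)^{-1}Z,Z\rangle\to1_{\mathcal E}\int\frac{\varphi\chi^2}{1+\widetilde\sigma_f}\,d\mathfrak m_X\quad\text{in mean}.
$$

*Proof.* (i) The first bound follows from Lemma 1, since $\|Y\|_{BV}\le C$ on $\mathcal E$. For the second, let $v'=\beta\phi v$. Plancherel's theorem in the variable $b$ gives
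$$
\int|\langle U(A\cdot+b),v'\rangle|^2db=|\det A|^{-1}\int|\widehat U(A^{-\top}\xi)|^2|\widehat{v'}(\xi)|^2d\xi .
$$
On the support of $\widehat{v'}$, $|\xi|$ is of order $N$. For such $\xi$, the image of Lebesgue measure on $\{\|A\|,\|A^{-1}\|\le B\}$ under $A\mapsto A^{-\top}\xi$ has density at most $CN^{-d}$. It is supported outside the ball of radius $N/C$. By Lemma 1, the integral of the display over this set of matrices is at most $CN^{-d-1}\|v\|^2$. Since $p\le B$ on $\mathcal E$, we obtain $nE|\langle Z,v\rangle|^2\le C\|v\|^2$.

(ii) By (5),
$$\operatorname{Op}(\chi)^*\operatorname{Op}(a)\operatorname{Op}(\chi)=\operatorname{Op}(a\chi^2)+N^{-1}\operatorname{Op}(a_1)+O(N^{-2})$$
with $a_1\in\mathcal D$. Apply Lemma 1 to $Y$.

(iii) Define the norm
$$\|T\|_\circ=\inf\{\|T_1\|+n^{-1}\|T_2\|_{\rm tr}:T=T_1+T_2\}.$$
Multiplication by a bounded operator increases it by at most that operator's norm as a factor. Splitting off the $n$ largest singular values shows that $\|T\|_\circ\le2n^{-1/2}\|T\|_{HS}$. By (i),
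$$E|\langle TZ,Z\rangle|\le C\|T\|_\circ.\tag{10}$$

Fix $\epsilon>0$. Mollify $q=f1_{\mathcal E}p(g\mid U)$ in the variable $g$ to obtain $q'\ge0$ with $E\int|q-q'|\,dg\le\epsilon$. The function $q'$ vanishes unless $\|U\|_{BV}\le B$. It is supported in a compact set of invertible affine maps that does not depend on $\epsilon$, and its derivatives in $g$ are bounded uniformly in $U$.

Let $E'$ denote integration against $q'(g\mid U)\,dg$ and the law of $U$. Put $\Gamma=N^{d+1}E'(Y\otimes Y)$. Then
$$
\|K_f-\phi\beta\Gamma\beta\phi\|_\circ\le C\epsilon,\qquad\|E(f1_{\mathcal E}\chi^2\mathfrak m_X)-E'(\chi^2\mathfrak m_Y)\|_{TV}\le C\epsilon,\tag{11}
$$
with $C$ independent of $\epsilon$.

We have $\Gamma=\operatorname{Op}(\gamma_N)$, where
$$
\overline{\gamma_N(x,\xi)}=N^{d+1}E'\{Y(x)\widehat Y(N\xi)e^{2\pi iNx\cdot\xi}\}.
$$
With $y=Ax+b$ and $\xi'=A^{-\top}\xi$, the expression in braces equals $|\det A|^{-1}U(y)\widehat U(N\xi')e^{2\pi iNy\cdot\xi'}$. Let $a_{x,\xi}$ be the density of the image of $|\det A|^{-1}q'(g\mid U)\,dg$ under $g\mapsto(y,\xi')$. In the coordinates $(y,A^{-\top})$, this map is linear and onto when $\xi\ne0$. Hence $a_{x,\xi}\in\mathcal D$, with supports and derivative bounds uniform in $U$ and locally uniform in $(x,\xi)$. Consequently,
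$$
\overline{\gamma_N(x,\xi)}=E\{N\langle\operatorname{Op}(a_{x,\xi})U,U\rangle\}.
$$
By Lemma 1, $\gamma_N$ converges pointwise and locally boundedly on $\{\xi\ne0\}$ to a function $\gamma\ge0$. For $a\in\mathcal D$,
$$\int a\overline{\gamma_N}=E'\{N\langle\operatorname{Op}(a)Y,Y\rangle\}\to E'\int a\,d\mathfrak m_Y.$$
Thus $\gamma$ is the density of $E'\mathfrak m_Y$. Letting $\epsilon\to0$ in (11) proves that $\widetilde\sigma_f$ exists.

By (5), $\|\phi\beta-\beta\phi\|=O(1/N)$. Therefore $\sqrt N\phi\beta Y$ and $\sqrt N\beta\phi Y$ are uniformly bounded and differ by $O(N^{-1/2})$. It follows that
$$
\|\phi\beta\Gamma\beta\phi-\beta\phi\Gamma\beta\phi\|_\circ\to0,\qquad\beta\phi\Gamma\beta\phi=\beta\operatorname{Op}(\chi\gamma_N)\phi .
$$
Now $\chi\gamma_N\to\chi\gamma$ in $L^2$. Choose $0\le a_0\in\mathcal D$ within $\epsilon$ of $\chi\gamma$ in $L^2$, and put $a=\chi a_0$. Then (5) and (11) give
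$$
\limsup_n\|K_f-\operatorname{Op}(a)\|_\circ\le C\epsilon,\qquad\|a-\widetilde\sigma_f\|_1\le C\epsilon.
$$

Let $a'=1/(1+a)$. By (5),
$$
(I+K_f)^{-1}-\operatorname{Op}(a')=(I+K_f)^{-1}\big[\{\operatorname{Op}(a)-K_f\}\operatorname{Op}(a')+O(1/N)\big].
$$
By (10), replacing $(I+K_f)^{-1}$ with $\operatorname{Op}(a')$ changes the quadratic form by at most $C\epsilon+o(1)$ in mean. Part (ii) then gives the limit $1_{\mathcal E}\int\varphi a'\chi^2d\mathfrak m_X$. This differs in mean from the asserted limit by at most $C\int\min(1,|a-\widetilde\sigma_f|)\,\widetilde\sigma_1$, which tends to zero with $\epsilon$. ∎

Exhausting by truncations shows that $E\mathfrak m_X$, and hence $E\mu_X$, is absolutely continuous. Moreover, $\widetilde\sigma_f=\chi^2\sigma_{f1_{\mathcal E}}$.

For $\delta>0$, divide $\mathcal T$ into $m^d$ equal cubes, where $m=\lceil\delta N\rceil$. Let $\Pi$ be the projection onto functions that are constant on each cube. Its rank is $\{\delta^d+o(1)\}n$.

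**Lemma 3.** There are truncations with $P(\mathcal E_j)\to1$ and $\chi_j\to1$ on $\mathcal T\times(\mathbb R^d\setminus\{0\})$ such that, for every $\delta>0$,
$$
\lim_{j\to\infty}\limsup_{n\to\infty}E\|(I-\Pi)(\sqrt NX-Z^{(j)})\|^2=0 .
$$
This remains true if the $\mathcal E_j$ are replaced by subevents whose probabilities tend to one.

*Proof.* Let $\mathcal E_j$ be the event on which all five bounds hold with $B=j$. Let $\phi_j=1$ at distance at least $1/j$ from $\partial\mathcal T$. Take a smooth, radially nonincreasing function $\kappa$ that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Put $\beta_j(\xi)=\kappa(r_j\xi)-\kappa(\xi/r_j)$, with $r_j$ chosen below. Then
$$
X-N^{-1/2}Z^{(j)}=1_{\mathcal E_j^c}X+1_{\mathcal E_j}\{(1-\phi_j)X+\phi_jY_{\rm lo}+\phi_jY_{\rm hi}\},
$$
where $\widehat Y_{\rm lo}=\kappa(\xi/(r_jN))\widehat Y$ and $\widehat Y_{\rm hi}=\{1-\kappa(r_j\xi/N)\}\widehat Y$. We bound $N\|(I-\Pi)\cdot\|^2$ for each term.

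Boundedness and the $BV$ Poincaré inequality give $\int_Q(X-\Pi X)^2\le Cm^{-1}|DX|(Q)$ on each cube $Q$. The first term thus contributes at most $C\delta^{-1}1_{\mathcal E_j^c}|DX|(\mathcal T)$. In the second term, replacing $\phi_j$ by $\Pi\phi_j$ costs $O(N/m^2)=o(1)$. What remains is at most $C\delta^{-1}|DX|\{x\in\mathcal T:\operatorname{dist}(x,\partial\mathcal T)\le2/j\}$ for large $n$. By (A1), the expectations of both bounds tend to zero as $j\to\infty$.

On $\mathcal E_j$, Lemma 1 gives $\int_{|\xi|\le R}|\xi|^2|\widehat Y|^2\le C_jR$. The $L^2$ Poincaré inequality therefore bounds the third contribution by $C_j\delta^{-2}(r_j+N^{-1})$. By Lemma 1, the fourth is at most $C_jr_j$. Choose $r_j\to0$ with $C_jr_j\to0$. ∎

### A.4. Proof of Theorem 1

On square-integrable functions $h$ of $\omega$, define
$$Th=\sqrt{nN}\,E\{h(X-EX)\},\qquad T'h=\sqrt n\,E(hZ^{(j)}).$$
Then $TT^*$ is $N^{d+1}$ times the covariance operator, and $T'T'^*=K_1$. The difference $T-T'$ is an operator of rank at most $m^d+1$ plus one whose squared Hilbert–Schmidt norm is $nE\|(I-\Pi)(\sqrt NX-Z^{(j)})\|^2$.

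Let $\varphi\ge0$ be smooth, and put $\Phi(T)=\operatorname{tr}\{\varphi TT^*(I+TT^*)^{-1}\}$. Then $\Phi(T)^{1/2}$ is the Hilbert–Schmidt norm of $\varphi^{1/2}$ times the lower block row of $I-R_T$. By (7) and Lemma 3, with $\delta$ arbitrary,
$$\lim_j\limsup_n n^{-1/2}|\Phi(T)^{1/2}-\Phi(T')^{1/2}|=0.$$
By Lemma 2(iii),
$$
n^{-1}\Phi(T')=E\langle\varphi(I+K_1)^{-1}Z^{(j)},Z^{(j)}\rangle\to\int\frac{\varphi\widetilde\sigma_1}{1+\widetilde\sigma_1}.
$$
As $j\to\infty$, this tends to $c_d\int\varphi\rho^\theta$ by (6) and dominated convergence. Hence
$$
t^{-\theta}\sum_k\frac{t\lambda_k}{1+t\lambda_k}\int\varphi\psi_k^2\to c_d\int\varphi\rho^\theta
$$
along $t=n^{1+1/d}$. Since the sum is monotone in $t$, the same holds as $t\to\infty$ through real values.

Karamata's Tauberian theorem for Stieltjes transforms states that, for a measure $V$ on $[0,\infty)$ and $c\ge0$,
$$t^{1-\theta}\int\frac{V(dx)}{t+x}\to c\quad\text{implies}\quad x^{-\theta}V[0,x]\to\frac{c\sin\pi\theta}{\pi\theta}$$
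(Bingham, Goldie, and Teugels 1987, Theorem 1.7.4). It yields
$$
x^{-\theta}\sum_{\lambda_k\ge1/x}\int\varphi\psi_k^2\to\frac{(2\pi^2)^{-\theta}}d\int\varphi\rho^\theta.
$$
Taking $\varphi=1$ on $\mathcal T$ and inverting gives (1). Taking ratios gives the second assertion for smooth $\varphi\ge0$, because ties at $\lambda_M$ involve only $o(M)$ terms. Linearity and uniform approximation finish the proof. ∎

### A.5. Curved Edges Rarely Overlap

**Lemma 4.** Assume (A1)–(A3). In any truncation, an event of arbitrarily small probability can be removed from $\mathcal E$ so that
$$
\sup_{\|v\|\le1}nE\langle Z,v\rangle^4\to0.\tag{12}
$$

*Proof.* Let $\zeta_n(dx)=Z(x)^2dx$. By Lemma 2(ii), $\zeta_n$ converges weakly to a multiple of $\phi^2\mu_X(dx\times\mathbb S)$. By (A3), this limit gives no mass to any hyperplane.

Put $\Delta(x_0,\ldots,x_d)=|\det(x_1-x_0,\ldots,x_d-x_0)|$. By Fubini's theorem, the $(d+1)$-fold product of the limit gives no mass to $\{\Delta=0\}$. The portmanteau theorem then gives, almost surely,
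$$
\sup_{n\ge k}\zeta_n^{\otimes(d+1)}\{\Delta\le1/k\}\to0\qquad(k\to\infty).\tag{13}
$$
Using Egorov's theorem, remove a small event so that (13) is uniform on $\mathcal E$.

Let $Z'$ be an independent copy built from $(U',g')$. The convolution kernel of $\beta$ has integral zero and decays rapidly. Hence, when $Z'\ne0$, we have $|Z'(x)|\le\sqrt N\,H(g'x)$, where
$$
H(y)=C\int(1+|h|)^{-d-2}|U'(y-h/N)-U'(y)|\,dh,\qquad\int H\le C/N .
$$
For $t>0$, the set $\Lambda=\{H>t\}$ depends on $U'$ but not on $g'$. Its volume is at most $C/(tN)$, and $\int_{g'x\notin\Lambda}Z'(x)^2dx\le Ct$. By the Cauchy–Schwarz inequality,
$$
|\langle Z,Z'\rangle|\le C\zeta_n\{x:g'x\in\Lambda\}^{1/2}+Ct^{1/2}.
$$

Fix $\epsilon>0$ and choose $t$ with $Ct^{1/2}\le\epsilon/2$. Then $|\langle Z,Z'\rangle|>\epsilon$ forces $\zeta_n\{x:g'x\in\Lambda\}\ge\epsilon'$ for a constant $\epsilon'>0$. By the uniformity in (13), there is a fixed $k$ such that, for $n\ge k$, it also forces
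$$
\int1\{\Delta>1/k\}\prod_{i=0}^d1\{g'x_i\in\Lambda\}\,d\zeta_n^{\otimes(d+1)}\ge(\epsilon')^{d+1}/2 .
$$
The linear map $g'\mapsto(g'x_0,\ldots,g'x_d)$ has Jacobian $\Delta^d$. On $\{\Delta>1/k\}$, the expectation of the product of indicators, restricted to the truncation event and conditional on $U'$, is therefore at most $Bk^d|\Lambda|^{d+1}$. Markov's inequality gives, uniformly in $Z$,
$$
P(|\langle Z,Z'\rangle|>\epsilon\mid Z)\le C_\epsilon N^{-d-1}=o(1/n).\tag{14}
$$

For $\|v\|\le1$, let $\mathcal F=\{|\langle Z,v\rangle|>\epsilon\}$. Expanding the squared norm with an independent copy and using (14) at level $\epsilon^2/2$, we obtain
$$
\epsilon^2P(\mathcal F)^2\le\|E\{1_{\mathcal F}\operatorname{sign}(\langle Z,v\rangle)Z\}\|^2\le\tfrac12\epsilon^2P(\mathcal F)^2+P(\mathcal F)\,o(1/n).
$$
Thus $nP(\mathcal F)\to0$ uniformly in $v$. By Lemma 2(i), $nE\langle Z,v\rangle^4\le C\epsilon^2+CnP(\mathcal F)$, which proves (12). ∎

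**Lemma 5.** Fix a truncation satisfying (12). Let $Z_0,\ldots,Z_n$ be independent copies of $Z$, and put $G=(I+\sum_{i=1}^nZ_i\otimes Z_i)^{-1}$. Then $(1+\langle GZ_0,Z_0\rangle)^{-1}\to w(\omega_0)$ in mean square, where $w\in(0,1]$ solves
$$
\frac1w=1+1_{\mathcal E}\int\frac{\chi^2}{1+\widetilde\sigma_w}\,d\mathfrak m_X.\tag{15}
$$

*Proof.* The reciprocal of the right side of (15) is increasing in $w$ and bounded below by a positive constant. Iterating this map from $w=1$ gives a decreasing sequence, whose limit solves (15).

Let $G_i$ omit $Z_i$ from $G$, and put $q_i=\langle G_iZ_i,Z_i\rangle$. Then
$$G_i-G=\frac{G_iZ_i\otimes G_iZ_i}{1+q_i}.$$
Lemma 2(i) gives $\|EG_1-EG\|\le C/n$. For deterministic $u$, the Efron–Stein inequality and (12) give
$$
\operatorname{var}\langle Gu,u\rangle\le nE\langle Z_1,G_1u\rangle^4=o(1)\|u\|^4,
$$
uniformly in $u$. The same bound holds for $G_1$.

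Define $w_n(\omega)=\{1+\langle(EG)Z,Z\rangle\}^{-1}$. It follows that $(1+\langle GZ_0,Z_0\rangle)^{-1}-w_n(\omega_0)\to0$ in mean square. Likewise, $\delta_1=(1+q_1)^{-1}-w_n(\omega_1)$ satisfies $E(\delta_1^2\mid\omega_1)\to0$ uniformly.

Taking expectations in $I=G+\sum_i(1+q_i)^{-1}(Z_i\otimes Z_i)G_i$ gives
$$
I=EG+K_{w_n}EG_1+nE\{\delta_1(Z_1\otimes Z_1)G_1\}.
$$
For unit vectors $u,v$, the bilinear form of the last term is at most
$$
\{nE\delta_1^2\langle Z_1,u\rangle^2\}^{1/2}\{nE\langle Z_1,G_1v\rangle^2\}^{1/2}=o(1),
$$
uniformly. Hence $\|EG-(I+K_{w_n})^{-1}\|\to0$. Define the residual
$$r_n(f)=f\{1+\langle(I+K_f)^{-1}Z,Z\rangle\}-1.$$
We have shown that $E|r_n(w_n)|\to0$. By Lemma 2(iii) and (15), also $E|r_n(w)|\to0$.

It remains to compare these two approximate solutions. For positive trace-class operators $P$ and $Q$, the quantity $\Psi(P,Q)=\operatorname{tr}\{P(I+P+Q)^{-1}\}$ is decreasing in $Q$. It is increasing in $P$, since it is the sum of $x/(1+x)$ over the eigenvalues $x$ of $(I+Q)^{-1/2}P(I+Q)^{-1/2}$. Given $f$ and $f'$, put $h=1\{f>f'\}$. Then
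$$
\begin{aligned}
E[h\{r_n(f)-r_n(f')\}]&=E(f-f')_++n^{-1}\{\Psi(K_{hf},K_{(1-h)f})-\Psi(K_{hf'},K_{(1-h)f'})\}\\
&\ge E(f-f')_+ .
\end{aligned}
$$
Applying this in both directions gives $E|w_n-w|\to0$. Boundedness gives convergence in mean square. ∎

### A.6. Proof of Theorem 2

Put $V_i=\sqrt N(\widetilde X_i-\bar X)$ and $S=\sum_{i=1}^nV_i\otimes V_i$. The eigenvalues of $S$ are $n^{1+1/d}\widehat\lambda_k$. Let $\eta_n$ be the spectral measure of $S$ at $V_0$, and define
$$
e_{n,z}=\int\frac z{z+\lambda}\,\eta_n(d\lambda)=\min_\alpha\Big\{z|\alpha|^2+\Big\|V_0-\sum_{i=1}^n\alpha_iV_i\Big\|^2\Big\}.
$$
Multiplying the images by $z^{-1/2}$ preserves the assumptions and reduces (2) to the case $z=1$. We take $z=1$ in the first two steps. We use the truncations of Lemma 3, modified as in Lemma 4.

*Step 1: removing the truncation.* For $t>0$, let $y_i=(\sqrt N\widetilde X_i,t)\in L^2(\mathcal T)\oplus\mathbb R$. Let $T$ have columns $y_0,\ldots,y_n$, and put $G_y=(I+\sum_{i\ge1}y_i\otimes y_i)^{-1}$. The column of $R_T$ indexed by zero has diagonal entry $W_y=(1+\langle G_yy_0,y_0\rangle)^{-1}$ and lower block $W_yG_yy_0$.

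Compare $T$ with the operator whose columns are $(Z_i^{(j)},0)$. Write $G^{(j)}$ for the operator in Lemma 5, and $W_n^{(j)}=(1+\langle G^{(j)}Z_0^{(j)},Z_0^{(j)}\rangle)^{-1}$. By (7) and exchangeability, the expected squared distance between the two columns indexed by zero is at most
$$
16\,\frac{m^d+1}{n+1}+4E\|(I-\Pi)(\sqrt N\widetilde X_0-Z_0^{(j)})\|^2,\tag{16}
$$
uniformly in $t$.

Now $\langle G_yy_0,y_0\rangle$ is the minimum of $|\alpha|^2+\|y_0-\sum_{i\ge1}\alpha_iy_i\|^2$, and $G_yy_0$ is the residual at the minimizer. Letting $t\to\infty$ imposes the constraint $\sum\alpha_i=1$. Write $\alpha_i=1/n+\alpha_i'$ and use $\sum_{i\ge1}V_i=0$. The minimum then tends to $1/n+e_{n,1}$, and the $L^2$ part of the residual tends to $(I+S)^{-1}V_0$.

Put $W_n=(1+1/n+e_{n,1})^{-1}$. By (16), (A4) and Lemma 3, with $\delta$ arbitrary,
$$
\lim_j\limsup_nE\Big\{(W_n-W_n^{(j)})^2+\|W_n(I+S)^{-1}V_0-W_n^{(j)}G^{(j)}Z_0^{(j)}\|^2\Big\}=0.\tag{17}
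$$

*Step 2: the equation.* By Lemma 5, $W_n^{(j)}\to w_j(\omega_0)$ in mean square, where $w_j$ solves (15) for the $j$th truncation. By (17), the sequence $w_j$ is Cauchy in mean square. Call its limit $w$. Then $W_n\to w(\omega_0)$ in mean square.

For $0\le f\le1$, multiplying (15) by $fw_j$ and taking expectations gives
$$E\{f(1-w_j)\}=\int\frac{\chi_j^2\sigma_{fw_j1_{\mathcal E_j}}}{1+\chi_j^2\sigma_{w_j1_{\mathcal E_j}}}.$$
Since $E\mu_X$ is finite, $\rho_{fw_j1_{\mathcal E_j}}\to\rho_{fw}$ in $L^1$. The integrands are dominated by $\sigma_1/(1+\sigma_1)$, which is integrable by (6). Hence
$$
E\{f(1-w)\}=\int\frac{\sigma_{fw}}{1+\sigma_w}\qquad(0\le f\le1).\tag{18}
$$
Taking $f=1\{w=0\}$ shows that $w>0$ almost surely. By (6), equation (18) is then equivalent to (2) with $e_1=1/w-1$. In particular, $w$ is a function of $X$.

For uniqueness, let $w'$ be another solution and take $f=1\{w>w'\}$. Then $\sigma_{fw}\ge\sigma_{fw'}$ and $\sigma_{(1-f)w}\le\sigma_{(1-f)w'}$. The right side of (18) is therefore at least as large for $w$ as for $w'$, so $E(w-w')_+=0$. By symmetry, $w=w'$.

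Rescaling, we conclude that $e_{n,z}\to e_z(X_0)$ in probability for every $z>0$. Multiplying (2) by $s_z$ and taking expectations gives
$$
1-E(zs_z)=c_d\int\rho_{s_z}^\theta\le c_d\mathcal Az^{-\theta}.\tag{19}
$$

*Step 3: the limiting measures.* Let $F_n$ be the empirical distribution of the $n$ largest eigenvalues of $S$. Adding one row, adding one column and centering are changes of bounded rank. By interlacing, $\int(1+\lambda)^{-1}dF_n$ differs from $(n+1)^{-1}\operatorname{tr}(I+T^*T)^{-1}$ by $O(1/n)$, uniformly in $t$. As $t\to\infty$, the latter tends to the average of the $n+1$ versions of $W_n$ obtained by treating each image in turn as the new one. Step 2 and the law of large numbers show that this average tends to $Ew$ in probability.

After rescaling, $\int(z+\lambda)^{-1}dF_n\to Es_z$ in probability for each $z>0$. By (19), $E(zs_z)\to1$ as $z\to\infty$. Thus $F_n$ converges weakly in probability to a probability measure $F$ satisfying (3).

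Every subsequence has a further subsequence along which, almost surely, $e_{n,z}\to e_z(X_0)$ for all rational $z>0$. The finite measures $(1+\lambda)^{-1}\eta_n(d\lambda)$ then converge weakly on $[0,\infty]$. A limiting mass $c$ at infinity would imply $e_z\ge cz$ for all rational $z$. By (19), $e_z/z\to0$ in probability as $z\to\infty$, so $c=0$ almost surely. Hence $\eta_n\to\eta_{X_0}$ vaguely on $[0,\infty)$, in probability, and (3) holds.

*Step 4: absence of atoms.* By (3), $zs_z$ decreases as $z\downarrow0$ to a limit $w_0$ with $Ew_0=F\{0\}$. By (19),
$$c_d\int\rho_{w_0}^\theta\le z^\theta c_d\int\rho_{s_z}^\theta\le z^\theta.$$
Thus $E(w_0\mu_X)=0$. Since $\mu_X\ne0$ almost surely, $F\{0\}=0$.

Formula (3) extends $s_z(X)$ analytically to $\mathbb C\setminus(-\infty,0]$. If $\operatorname{Im}z\ne0$, then $|s_z|\le|\operatorname{Im}z|^{-1}$, and $\operatorname{Im}s_z$ has the opposite sign to $\operatorname{Im}z$. If $\operatorname{Re}z>0$, then $|s_z|\le1/\operatorname{Re}z$ and $\operatorname{Re}s_z>0$.

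By disintegration, write $\rho_f(x,\nu)=\rho(x,\nu)E_{x,\nu}f$, where $E_{x,\nu}$ is expectation under a probability kernel. Then $E_{x,\nu}s_z$ is analytic and avoids $(-\infty,0]$. Hence $\int\rho^\theta(E_{x,\nu}s_z)^\theta$ is analytic, and the equality in (19) extends to complex $z$. This gives
$$
\Big|1-z\int\frac{F(d\lambda)}{z+\lambda}\Big|\le c_d\mathcal A\,|\operatorname{Im}z|^{-\theta}.
$$
Take $z=-\ell+iy$, multiply by $y$, and let $y\downarrow0$. Since $\theta<1$, we obtain $\ell F\{\ell\}=0$. This proves (i). Weak convergence to a continuous distribution function is uniform, which proves (ii).

*Step 5: reconstruction.* Let $Q$ project onto a set of eigenvectors of $S$, chosen from the training data, whose eigenvalues are at most a fixed $\ell'$. We claim that for every $\epsilon>0$ there is $\epsilon'>0$, depending on $\ell'$ but not on $Q$, such that
$$
\limsup_nP(\|QV_0\|^2>\epsilon,\ \operatorname{rank}Q\le\epsilon'n)\le\epsilon.\tag{20}
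$$
Indeed,
$$\|QV_0\|\le(1+\ell')W_n^{-1}\|QW_n(I+S)^{-1}V_0\|,$$
and $W_n^{-1}$ is bounded in probability. By (17), for large $j$ we may replace $W_n(I+S)^{-1}V_0$ with $W_n^{(j)}G^{(j)}Z_0^{(j)}$, at an arbitrarily small cost in mean square. Given the training data, Lemma 2(i) yields
$$E\|QG^{(j)}Z_0^{(j)}\|^2\le C_j\operatorname{rank}(Q)/n.$$
Choosing first $j$ and then $\epsilon'$ proves (20).

Let $F(\ell,\infty)=\tau$, and choose $\ell'>\ell$ with $F(\ell',\infty)<\tau$. By (ii), the components used in $\widehat X_M$ differ from those with eigenvalue above $\ell$ by $o_P(n)$ eigenvectors. With probability tending to one, all of these have eigenvalues at most $\ell'$. By (20),
$$
N\|\widetilde X_0-\widehat X_M\|^2=\eta_n[0,\ell]+o_P(1).
$$
Since $F$ has no atoms, (ii) and (20) also show that $\eta_n(\ell,\ell+h]\to0$ in probability as $n\to\infty$ and then $h\downarrow0$. Apply vague convergence to a continuous function that equals one on $[0,\ell]$ and vanishes beyond $\ell+h$. This gives $\eta_n[0,\ell]\to\eta_{X_0}[0,\ell]$ in probability, also when $\ell=0$. Finally, (A4) allows us to replace $\widetilde X_0$ by $X_0$, which proves (iii). ∎

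### A.7. Proof of Corollary 1

By (3), $e_z\downarrow e_0=\eta_X\{0\}<\infty$. The convergence in probability is Theorem 2(iii) with $\tau=1$ and $\ell=0$.

As $z\downarrow0$, we have $s_z\uparrow s_0=1/e_0$. By (19), $F\{0\}=0$ and monotone convergence,
$$c_d\int\rho_{s_0}^\theta=1.$$
Since $\mu_X\ne0$, this forces $s_0<\infty$ almost surely. Dominated convergence in (2) gives the equation at $z=0$. Therefore $Ee_0=c_d\int\rho\rho_{s_0}^{\theta-1}$, where the integral is over $\{\rho>0\}$. By Hölder's inequality,
$$
c_d\mathcal A\le\Big(c_d\int\rho\rho_{s_0}^{\theta-1}\Big)^\theta\Big(c_d\int\rho_{s_0}^\theta\Big)^{1-\theta}=(Ee_0)^\theta.
$$

Every $\widehat X_M$ lies in the affine span of the observed training images, and $\widehat X_n$ is the point of that span closest to $\widetilde X_0$. Hence (A4) and Fatou's lemma give
$$\liminf_n n^{1/d}E\|X_0-\widehat X_M\|^2\ge Ee_0\ge(c_d\mathcal A)^{1+1/d}.$$
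By (1), $n^{1/d}\sum_{k>n}\lambda_k\to\mathcal A^{1+1/d}/(2\pi^2d^{1/d})$. Dividing gives (4). ∎

## References

Ambrosio, L., Fusco, N., and Pallara, D. (2000), *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford: Oxford University Press.

Bai, Z., and Zhou, W. (2008), "Large Sample Covariance Matrices Without Independence Structures in Columns," *Statistica Sinica*, 18, 425–442.

Benaych-Georges, F., and Couillet, R. (2016), "Spectral Analysis of the Gram Matrix of Mixture Models," *ESAIM: Probability and Statistics*, 20, 217–237.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987), *Regular Variation*, Cambridge: Cambridge University Press.

Birman, M. Sh., and Solomyak, M. Z. (1970), "Asymptotic Behavior of the Spectrum of Weakly Polar Integral Operators," *Mathematics of the USSR-Izvestiya*, 4, 1151–1168.

Cheng, C., and Montanari, A. (2024), "Dimension Free Ridge Regression," *The Annals of Statistics*, 52, 2879–2912.

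Cohen, A., and D'Ales, J.-P. (1997), "Nonlinear Approximation of Random Functions," *SIAM Journal on Applied Mathematics*, 57, 518–540.

Galerne, B. (2011), "Computation of the Perimeter of Measurable Sets via Their Covariogram. Applications to Random Sets," *Image Analysis & Stereology*, 30, 39–51.

Gérard, P. (1991), "Microlocal Defect Measures," *Communications in Partial Differential Equations*, 16, 1761–1794.

Hall, P., and Horowitz, J. L. (2007), "Methodology and Convergence Rates for Functional Linear Regression," *The Annals of Statistics*, 35, 70–91.

Louart, C. (2021), "Resolvent Convergence Under Heterogeneous Second-Moment Profiles and Quadratic-Form Control," arXiv:2109.02644.

Maillard, A., and Goldt, S. (2026), "Memorisation, Convergence and Generalisation in Generative Models," arXiv:2605.21402.

Marchenko, V. A., and Pastur, L. A. (1967), "Distribution of Eigenvalues for Some Sets of Random Matrices," *Mathematics of the USSR-Sbornik*, 1, 457–483.

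Misiakiewicz, T., and Saeed, B. (2024), "A Non-Asymptotic Theory of Kernel Ridge Regression: Deterministic Equivalents, Test Error, and GCV Estimator," arXiv:2403.08938.

Poliakovsky, A. (2017), "Jump Detection in Besov Spaces via a New BBM Formula. Applications to Aviles-Giga Type Functionals," arXiv:1703.04208.

Porod, G. (1951), "Die Röntgenkleinwinkelstreuung von dichtgepackten kolloiden Systemen," *Kolloid-Zeitschrift*, 124, 83–114.

Reiss, M., and Wahl, M. (2020), "Nonasymptotic Upper Bounds for the Reconstruction Error of PCA," *The Annals of Statistics*, 48, 1098–1123.

Schumaker, L. L. (2007), *Spline Functions: Basic Theory* (3rd ed.), Cambridge: Cambridge University Press.

Shi, H., Yang, Y., Wang, L., Ma, D., Beg, M. F., Pei, J., and Cao, J. (2022), "Two-Dimensional Functional Principal Component Analysis for Image Feature Extraction," *Journal of Computational and Graphical Statistics*, 31, 1127–1140.

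Tomasini, U. M., Sclocchi, A., and Wyart, M. (2022), "Failure and Success of the Spectral Bias Prediction for Laplace Kernel Ridge Regression: The Case of Low-Dimensional Data," in *Proceedings of the 39th International Conference on Machine Learning*.

Widom, H. (1963), "Asymptotic Behavior of the Eigenvalues of Certain Integral Equations," *Transactions of the American Mathematical Society*, 109, 278–295.

Yan, S., and Yao, F. (2026), "Functional Principal Component Analysis: Minimax Optimality from Sparse to Dense Designs and Beyond," arXiv:2611.24228.

Zhou, H., Wei, D., and Yao, F. (2022), "Theory of Functional Principal Component Analysis for Discretely Observed Data," arXiv:2209.08768.

Zworski, M. (2012), *Semiclassical Analysis*, Providence, RI: American Mathematical Society.
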